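# CHAOTIC ACCELERATION AND LOSS OF SMOOTHNESS OF THE GAUSS-NEWTON METHOD AT CUSP POINTS OF A SCALAR EQUATION

Claude

*Autonomous unpublished manuscript*

Key Words: Gauss-Newton method, Polyak step size, singular solutions, limit map, expanding maps.

AMS subject classification: 65H10, 37D25, 90C26, 60F05.

## ABSTRACT

We analyze the Gauss-Newton method for one smooth equation $F=0$ near a singular zero at which $F=Y^2+X^k$, $k\ge3$, in suitable coordinates. In small cones on the side $X>0$ the method converges to singular zeros, and the limit depends continuously on the starting value. For all but a fraction $O(\rho^c)$ of the starting values in such a cone of size $\rho$, the error after $n$ steps is $n^{-2/(k-2)}$ up to logarithmic factors. This is the exponent of accelerated gradient methods, and it is produced by deterministic chaos. The rescaled main component of the error has an explicit limit distribution as $n\to\infty$ and then $\rho\to0$. If the singular zeros are not isolated and an explicit generic condition holds, then the limit map is neither differentiable nor Hölder continuous of any order at these starting values.

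## 1. INTRODUCTION

Let $F:\mathbb R^{1+p}\to\mathbb R$ be smooth, $p\geq 1$. For the equation $F(v)=0$ the Gauss-Newton method reads

$$v_{n+1}=T(v_n),\qquad T(v)=v-F'(v)^+F(v)=v-\frac{F(v)}{\|\nabla F(v)\|^2}\nabla F(v).\tag{1.1}$$

For $F\ge0$ this is also the gradient method with Polyak's step size [13]. We write $T_\infty(v_0)=\lim v_n$.

Near a regular zero of an underdetermined system the convergence is quadratic. Beyn [3] proved that $T_\infty$ is then smooth and that its fibers form a smooth invariant foliation. Thus a Gauss-Newton corrector responds smoothly to errors in the predictor. He left open what becomes of this picture at singular zeros.

The results on singular zeros known to us concern other regimes. There are convergence cones at bifurcation points [10], and quadratic convergence of a truncated method when the solutions still form a manifold of the expected dimension [15]. For square systems, Griewank and Osborne [9] found linear convergence, divergence or chaotic behavior at irregular singularities. Smooth limit maps have recently been obtained for alternating projections at clean intersections [4].

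We treat the singularities $F=Y^2+X^k$, $k\ge3$, which come next after the nondegenerate critical points. They include cusps of plane curves, cuspidal edges of surfaces and the simplest degenerate minima. On the side $X>0$ we obtain two main results. Each holds outside a set of starting values whose relative volume tends to zero at the singularity.

First, the error decays like $n^{-2/(k-2)}$, up to logarithms. The usual analysis of (1.1) for smooth convex functions with growth of order $k$ gives $n^{-1/(k-2)}$, and some orbits are indeed that slow. The doubled exponent is the one achieved by restarted accelerated methods [14]. Here it arises without momentum, restarts or convexity. Our lower bound also shows that the nearly linear convergence obtained in [5, 6], by mixing Polyak steps with ordinary gradient steps, typically fails for (1.1) alone.

Second, if $p\ge2$ and a generic condition holds, then $T_\infty$ is continuous, but a perturbation of size $r$ can move the limit by $|\log r|^{-4/(k-2)-o(1)}$. So the smoothness theorem of [3] fails on a set of positive volume, even in Hölder form. An example is $F(x,y,s)=y^2+(1+s)x^3$.

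The mechanism is as follows. Across the valley of $F$ the iteration resembles Newton's method for $U^2+1=0$, which is classically conjugate to angle doubling. Occasionally an iterate lands so close to the valley floor that the next step is a long one along the valley. These rare steps determine both the rate and the limit.

Chaos in fast gradient methods was studied numerically in [8]. Acceleration by random inverse step sizes with an arcsine law was proved in [11, 1]. In our situation angle doubling generates such a law by itself. The proof uses families of expanding curves, in the spirit of Dolgopyat's standard pairs [7]. The main difficulty is that the decisive steps occur exactly where expansion can fail.

## 2. CUSP POINTS AND THE MAIN RESULTS

Throughout we assume that near $0$

$$F=Y^2+X^k,\qquad k\ge3\ \text{ an integer},\tag{2.1}$$

where $X,Y$ are $C^\infty$-functions which vanish at $0$ and have independent gradients. The singular zeros form the $(p-1)$-dimensional manifold $\Sigma=\{X=Y=0\}$. We put $\beta=k/2-1$.

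We first introduce coordinates adapted to the Euclidean metric. The Hessian $F''(0)$ has rank one. By the center manifold theorem [12] there is a hypersurface $R$ through $0$, of any prescribed finite smoothness, which is tangent to the kernel of $F''(0)$ and to which $\nabla F$ is tangent. Let $\nu$ be its unit normal. From $\langle\nabla F,\nu\rangle=0$ we see that $Y|_R$ is divisible by $X^{k-1}$. Hence $\Sigma\subset R$, and $F|_R$ is $X^k$ times a positive function.

On $R$ let $x$ be the signed geodesic distance from $\Sigma$, positive where $X>0$. Let $s\in\mathbb R^{p-1}$ be coordinates of the foot point on $\Sigma$, orthonormal at $0$. Extend $x,s$ constantly along the normals of $R$, and let $y$ be the signed distance from $R$. Then

$$F=A(x,y,s)\,y^2+B(x,s)\,x^k,\qquad A,B>0.\tag{2.2}$$

We set $a(s)=A(0,0,s)$ and $b(s)=B(0,s)$. For an arbitrary fixed $K\ge1$ we consider the cones

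$$\mathcal C(\rho)=\{0<x<\rho,\ |y|\le Kx,\ |s|<\rho\}.$$

We write $x_n=x(v_n)$, and similarly for other functions. Constants may depend on $F$ and $K$, and $\asymp$ means equality up to constant factors.

**Theorem 2.1:** For small $\rho$ and every $v_0\in\mathcal C(\rho)$ the sequence (1.1) exists and converges to a point of $\Sigma$. The map $T_\infty$ is continuous on $\mathcal C(\rho)$, and $\|v_n-T_\infty(v_0)\|\asymp x_n$.

To describe the rate, let

$$g(V)=-\log\Big(1-\frac1{k(1+V^2)}\Big),\qquad V\in\mathbb R.$$

Let $S_u$, $u\ge0$, be the subordinator without drift whose Lévy measure is the image of $dV/\pi$ under $\beta g$. Its mean is $\mathbb ES_1=(k-2)(1-\sqrt{1-1/k})$. With $\mathcal I=\int_0^\infty e^{-S_u}du$ we define a positive random variable $Q$, whose law depends only on $k$, by

$$\mathbb E f(Q)=\mathbb E[\mathcal I^{-1}f(\mathcal I)]/\mathbb ES_1 .$$

This is a probability law by [2].

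**Theorem 2.2:** (i) There is $c>0$ such that all $v_0\in\mathcal C(\rho)$ outside a set of relative volume $O(\rho^c)$ satisfy

$$(\log n)^{-4}\le n\,\|v_n-T_\infty(v_0)\|^{\beta}\le(\log n)^4\quad\text{for all large }n.\tag{2.3}$$

(ii) If $v_0$ is uniformly distributed in $\mathcal C(\rho)$, then for every bounded continuous $f$

$$\lim_{\rho\to0}\ \limsup_{n\to\infty}\Big|\mathbb E f\Big(\tfrac k2\sqrt{b(0)/a(0)}\;n\,x_n^\beta\Big)-\mathbb Ef(Q)\Big|=0 .$$

For $p\ge2$ let $\alpha=\nabla\log a(0)$ and $\chi=\nabla\log b(0)$. Let $\omega\in\mathbb R^{p-1}$ consist of the mixed $(x,s)$-entries of the second fundamental form of $R$ at $0$. It measures how the valley twists around $\Sigma$.

**Theorem 2.3:** Let $p\ge2$ and assume

$$\omega\ne0\qquad\text{or}\qquad3\chi\ne(2k-1)\alpha.\tag{2.4}$$

Then all $v_0\in\mathcal C(\rho)$ outside a set of relative volume $O(\rho^c)$ satisfy, for every $\vartheta>4/(k-2)$,

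$$\sup_{\|v-v_0\|\le r}\|T_\infty(v)-T_\infty(v_0)\|\ge|\log r|^{-\vartheta}\quad\text{for all small }r>0.\tag{2.5}$$

Since $K$ is arbitrary, the starting values described by (2.3) and (2.5) have lower density at least $1/2$ at the origin. For even $k$ we may also replace $X$ by $-X$, and the density is one.

## 3. THE GAUSS-NEWTON STEP IN SCALED VARIABLES

We work in the wider cone with $4K$ in place of $K$. Terms $o(1)$ tend to zero uniformly as $\rho\to0$. With $A_0=A(x,0,s)$ define

$$W=\sqrt{B/A_0}\;x^{k/2},\qquad U=\frac yW,\qquad\eta=\frac{kW}{2x}\asymp x^\beta,\qquad\xi=-\log x,$$

$$\lambda=\sqrt{U^2+\eta^2},\qquad\mu=\frac{1+U^2}{2\lambda^2},\qquad\delta=\mu\lambda W.$$

Here $W$ is the width of the valley, and $\delta$ will be the step length to leading order. We have

$$W(1+U^2)=2\lambda\delta,\qquad\max(1,\lambda)\,W\le2\delta,\qquad\delta\le x/k+|y|/2.\tag{3.1}$$

For a function $f$ of $(U,\xi,s)$ we write $f=O^*(e)$ if $f$, $\partial_\xi f$, $\partial_sf$ and $\lambda\partial_Uf$ are all $O(e)$. Each of $x,W,\eta,\lambda,\mu,\delta$ and their reciprocals is $O^*$ of itself. Moreover $y=O^*(\lambda W)$, and smooth functions of $(x,y,s)$ are $O^*(1)$. A superscript $+$ denotes the value after one step.

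**Lemma 3.1:** In the cone,

$$x^+=x-\mu\eta W+O^*(\delta^2),\quad y^+=(1-\mu)y+O^*(\delta^2),\quad s^+=s+O^*(\delta^2).\tag{3.2}$$

*Proof:* The metric is $dy^2$ plus a metric in $(x,s)$. For $y=0$ the inverse of the latter has $xx$-entry $1$ and $xs$-entries $0$. From (2.2) and (3.1) we therefore obtain, in $(x,y,s)$-components,

$$F=A_0W^2(1+U^2)(1+O^*(\delta)),\qquad\nabla F=2A_0W\big[(\eta,U,0)+O^*(\lambda\delta)\big],$$

and $\|\nabla F\|^2=4A_0^2W^2\lambda^2(1+O^*(\delta))$. So the step vector has components $-\mu W(\eta,U,0)+O^*(\delta^2)$. Following a straight line in curvilinear coordinates adds a quadratic Taylor remainder, which is again $O^*(\delta^2)$. ∎

*Proof (Theorem 2.1):* If $|U|\le1$, then $\delta\le x/k+o(x)$ and hence $|y^+|/x^+\le1/(k-1)+o(1)<1$, with $x^+>0$. If $|U|\ge1$, then $1/2\le\mu\le1$, $|y^+|\le0.6|y|$ and $x^+=x(1+o(1))$. Thus the cone condition is preserved.

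For $\Lambda=x^2+\frac k2y^2$ we find from (3.2)

$$\Lambda^+-\Lambda\le-k\mu W^2(1+U^2)+\tfrac k2\delta^2+O(x\delta^2)\le-k\delta^2,$$

because $\mu W^2(1+U^2)=2\delta^2$. Summation and (3.2) give

$$x_n\le x_m+Cx_m^2,\qquad|s_n-s_m|\le Cx_m^2\qquad(n\ge m).\tag{3.3}$$

So the orbit stays in the coordinate neighborhood, and $\delta_n\to0$. Since $W\le2\delta$, we get $x_n\to0$. Therefore $v_n$ converges to a point of $\Sigma$, with error $\asymp x_n$. As $x_n$ is continuous in $v_0$, this error bound implies the continuity of $T_\infty$. ∎

Now fix $\varepsilon=\min(1,1/\beta)/20$, so that $x+\eta=O(\eta^{20\varepsilon})$. For a sign $\sigma=\pm1$ put

$$t_\sigma=\tfrac2\pi\operatorname{arccot}(\sigma U)\in(0,2),\qquad w=\tfrac4\pi\arctan|U|,\qquad V=U/\eta .$$

**Lemma 3.2:** (a) Let $0<\sigma U\le1$ and $|V|\ge\eta^{-\varepsilon/2}$. With $e=V^{-2}+x/|V|$ we have

$$\log t_{-\sigma}^+=\log w+O^*(e),\qquad\xi^+=\xi+O^*(e),\qquad s^+=s+O^*(x^2e).$$

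(b) Let $\eta^{2\varepsilon}\le\sigma V\le\eta^{-2\varepsilon}$. Then $\xi^+=\xi+g(V)+O^*(\eta^{20\varepsilon})$, $s^+=s+O^*(x^2)$ and

$$\log t_{-\sigma}^+=\log\frac{4\eta(1+V^2)}{\pi|V|}-\frac k2g(V)+O^*(\eta^{18\varepsilon}).$$

(c) Let $j\ge1$ and $2^jt_\sigma\le5/4$. In $j$ steps, $\log t_\sigma$ changes by $j\log2+O^*(j\eta^2+|y|)$, $\xi$ changes by $O^*(j\eta^2+|y|)$, and $s$ changes by $O^*(y^2)$.

*Proof:* Let $h(U)=(U-1/U)/2$, so that $h(\cot\phi)=\cot2\phi$ and $\sqrt{1+h^2}=(1+U^2)/(2|U|)$. Suppose that $|U|\ge\eta$ and that $e_0=\mu\eta^2+\delta$ is small. By (3.2), both $\xi^+-\xi$ and $\log(W^+/W)$ are $O^*(e_0)$. Since

$$(1-\mu)U=h(U)+\frac{(1+U^2)\eta^2}{2U\lambda^2},$$

we obtain $U^+=h(U)+\sqrt{1+h(U)^2}\;O^*(e_0)$. The first two derivatives of $\log t_\sigma$ with respect to $U$ are $O((1+|U|)^{-1})$ and $O((1+|U|)^{-2})$. Hence replacing $U^+$ by $h(U)$ changes $\log t_{\pm}$ by $O^*(e_0)$.

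In case (a) we have $t_{-\sigma}(h(U))=w$, $\delta\asymp x/|V|$ and $e_0\asymp e$, which proves the assertion.

In case (c) we use $t_\sigma(h(U))=2t_\sigma(U)$, and we note that $j=O(|\log\eta|)$ in the cone. By induction, the points with index $i<j$ satisfy $t_\sigma\le0.7$, $\sigma U_i>1/2$ and $\delta_i\asymp|y_i|\asymp2^{-i}|y|$. In the variables $(\log t_\sigma,\xi,s)$ the $i$-th step is a translation with a $C^1$-error $O(\eta^2+2^{-i}|y|)$. The error in its $s$-component is $O(4^{-i}y^2)$. These errors have a small sum, so the chain rule gives (c).

In case (b), (3.2) reads

$$\frac{x^+}x=1-\frac1{k(1+V^2)}+O^*(\eta^{20\varepsilon}),\qquad\frac{y^+}x=-\frac V{k(1+V^2)}+O^*(\eta^{20\varepsilon}).\tag{3.4}$$

Thus $|U^+|=|V|e^{kg(V)/2}(1+O^*(\eta^{18\varepsilon}))/(2\eta(1+V^2))$. It remains to expand the arccotangent at infinity. ∎

## 4. AN ALMOST INVARIANT FAMILY OF CURVES

By a *curve* we mean a map

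$$\gamma:[\theta,1]\ni w\mapsto(U,\xi,s)=(\sigma\tan(\pi w/4),\xi(w),s(w))$$

with Lipschitz functions $\xi,s$, such that $|U|=\eta^{1+2\varepsilon}$ at $w=\theta$. The value of $\eta$ at this endpoint is the *level* of $\gamma$. In error terms, $\eta$ and $x$ will refer to this endpoint. The *slope* of $\gamma$ is the essential supremum of $|\xi'|+|s'|/x^2$. The curve is *standard* if its slope is at most $\eta^\varepsilon$.

A *decomposition* of $\gamma$ consists of finitely many closed intervals $I_i\subset[\theta,1]$ with disjoint interiors, called pieces, such that

$$T^{n_i}\circ\gamma=\gamma_i\circ\varphi_i\quad\text{on }I_i .$$

Here $n_i\ge1$, $\gamma_i$ is a curve, and $\varphi_i:I_i\to[\theta_i,1]$ is a bi-Lipschitz bijection with $|\varphi_i'|\ge3/2$. Each piece carries a positive *weight*

$$p_i\le(1-\theta_i)/\sup|\varphi_i'|\le|I_i|.\tag{4.1}$$

We call $1-\sum p_i$ the *defect*. Decompositions can be composed by multiplying weights, and (4.1) is preserved.

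**Lemma 4.1:** Let $\gamma$ have level $\eta$ and slope $\kappa\le\eta^{-1/2}$, and let $\xi$ oscillate by at most $1$ on it. Put

$$J=\lfloor(1-\varepsilon)\log_2(1/\eta)\rfloor,\qquad e_j=4^j\eta^2+2^jx\eta,\qquad e_j'=e_j+(1+\kappa)\eta^{1+\varepsilon}.$$

There is a decomposition with pieces $I_1,\dots,I_J$, times $n_j=j$ and weights $p_j=2^{-j}(1+O(e_j'))$. The endpoints of $I_j$ are $2^{-j}$ and $2^{1-j}$ up to factors $1+O(e_j)$. The defect is $2^{-J}+O((1+\kappa)\eta^{1+\varepsilon})$.

The curves $\gamma_j$ have sign $-\sigma$ and slope at most $0.6\kappa+O(\eta^{2\varepsilon})$. Along the orbits from $I_j$, $\xi$ changes by $O(e_j)$ and $s$ by $O(x^2e_j)$.

*Proof:* For $j\le J$ we have $e_j'=O(\eta^{2\varepsilon})$. For $w\le1$ in $[0.9\cdot2^{-j},1.1\cdot2^{1-j}]$ apply Lemma 3.2(a), followed by $j-1$ steps of (c). If $t_j$ is the value of $t_{-\sigma}$ after $j$ steps, then

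$$\log t_j=\log(2^{j-1}w)+O^*(e_j),\quad\xi_j=\xi+O^*(e_j),\quad s_j=s+O^*(x^2e_j).$$

Along $\gamma$, a term $O^*(e_j)$ has derivative $O(e_j(1+2^{-j}\kappa))=O(e_j')$ with respect to $\log w$. The new parameter $\varphi_j=2(1-t_j)$ therefore satisfies

$$\varphi_j=2-2^jw+O(e_j),\qquad\varphi_j'=-2^j(1+O(e_j')).$$

Let $I_j$ be the interval on which $\varphi_j$ runs from $1$ down to the value $\theta_j\asymp\eta^{1+2\varepsilon}$ required for a curve.

We have $I_1\subset[\theta,1]$ because $\varphi_1(1)=O(\eta^2+x\eta)=o(\theta_1)$. On $I_{j+1}$ we have $t_{j+1}\le1-\theta_{j+1}/2$ and $t_{j+1}=2t_j(1+O(\eta^2+x\eta))$, hence $t_j<1/2$. Since $t_j\ge1/2$ on $I_j$, the pieces are disjoint.

The new slope is at most $2^{-j}\kappa(1+o(1))+O(e_j')$. Finally, $\sum_{j\le J}2^{-j}e_j'=O((1+\kappa)\eta^{1+\varepsilon})$. ∎

**Lemma 4.2:** Let $\gamma$ have slope at most $\eta^{-1/3}$, and let $\xi$ oscillate by at most $1/2$ on it. Then $\gamma$ has a decomposition into standard curves with defect $O(\eta^{1/2})$, $|I_i|\le\eta$ and $n_i=O(\log^2\eta)$. Along the orbits, $\xi$ changes by $O(\eta^{2\varepsilon}|\log\eta|)$ and $s$ by $o(x^2)$.

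*Proof:* Apply Lemma 4.1 $\lceil3|\log\eta|\rceil$ times in succession. Each application loses weight $O(\eta^{2/3})$, changes $\xi$ by $O(\eta^{2\varepsilon})$ and expands by at least $3/2$. So its hypotheses persist, and the final slope is $O(\eta^{2\varepsilon})$. ∎

An orbit will spend about $1/\eta$ steps at level $\eta$. We therefore need a defect much smaller than $\eta$, and must also treat the part of the curve near the valley floor.

**Proposition 4.3:** A standard curve of level $\eta$ has a decomposition into standard curves with defect $O(\eta^{1+\varepsilon})$ and $n_i=O(\log^2\eta)$. It consists of $I_1,\dots,I_J$ and of *deep* pieces, on which $w=O(\eta^{1-\varepsilon})$ and $w$ is constant up to a factor $1+o(1)$.

Along the orbit of a point of $I_i$, the function $\eta$ changes by a bounded factor, and the total increment of $\log(1/\eta)$ is

$$\beta g(V)+O(e_i),\qquad\text{where}\quad\sum p_ie_i=O(\eta^{1+\varepsilon}|\log\eta|).\tag{4.2}$$

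Here $V$ is taken at the initial point, and $e_i=\eta^{2\varepsilon}|\log\eta|$ for deep pieces.

*Proof:* The curves $\gamma_1,\dots,\gamma_J$ are standard by Lemma 4.1. To the left of $I_J$ there remains an interval of length $2^{-J}+O(\eta^{1+\varepsilon})$. We discard its part with $|V|<\eta^\varepsilon$. On the rest, Lemma 3.2(b) gives along the curve

$$\frac{d\log t^+_{-\sigma}}{d\log w}=H(V)+O(\eta^{18\varepsilon}),\qquad H(V)=\frac{kV^4+(k-1)(V^2-1)}{(1+V^2)(kV^2+k-1)}.$$

The function $H$ is bounded and Lipschitz in $\log|V|$. It has exactly one positive zero $V_*$, and $|H|\asymp\min(1,||V|-V_*|)$. We also discard the points with $||V|-V_*|<\eta^\varepsilon$. So far the discarded length is $O(\eta^{1+\varepsilon})$.

Cut what is left into intervals $I$ whose length in $\log w$ is $\asymp\eta^{4\varepsilon}$. Discard those on which $\log_2t^+_{-\sigma}$ comes within $\eta^{4\varepsilon}$ of an integer. In any dyadic range of $w$ this function has at most two monotone branches, and its derivative is bounded and at least of order $\eta^\varepsilon$. Hence we lose a fraction $O(\eta^{3\varepsilon})$ of that range, and length $O(\eta^{1+2\varepsilon})$ in total.

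For each remaining $I$ there is a common $j$ with $1/2<2^jt^+_{-\sigma}<1$. By Lemma 3.2(c), $T^{j+1}$ maps $\gamma(I)$ onto a graph over a $w$-interval $I'\subset(c\eta^{4\varepsilon},1)$. This graph has slope $O(\eta^{-\varepsilon})$, and $\xi$ oscillates by $O(\eta^{4\varepsilon})$ on it. We have $|I'|\ge c\eta^{5\varepsilon}$. The derivative of the map $I\to I'$ is large and constant up to a factor $1+O(\eta^{3\varepsilon})$.

Extend the graph to a curve by keeping $\xi,s$ constant on either side of $I'$. Apply Lemma 4.2 and retain only the pieces inside $I'$. By (4.1) the other pieces have total weight at most $1-|I'|+O(\eta)$. So the retained weight is at least

$$|I'|-O(\eta^{1/2})=|I'|(1-O(\eta^{3\varepsilon})).$$

Pulling back to $I$ gives deep pieces of total weight $|I|(1-O(\eta^{3\varepsilon}))$. Summation over $I$ proves the bound on the defect.

Finally, $\log(1/\eta)-\beta\xi$ is a smooth function of $(x,s)$. Thus (4.2) follows from Lemmas 3.2, 4.1 and 4.2, since $g(V)=O(e_j)$ on $I_j$ for $j\le J$. ∎

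## 5. THE RATE OF CONVERGENCE

Starting with a standard curve $\Gamma_0$, we form a random sequence $\Gamma_0,\Gamma_1,\dots$ of standard curves. At each stage we choose a piece from Proposition 4.3 with probability $p_i$, and we stop with probability equal to the defect. Let $\bar\eta_\ell$ be the level of $\Gamma_\ell$. All quantities are set to zero after stopping.

A sequence of $\ell$ choices determines a subinterval of $\Gamma_0$ which is mapped onto $\Gamma_\ell$. Its length is at most $(2/3)^\ell$ and, by (4.1), at least the probability of these choices. An infinite sequence determines a point. *The distribution of this point is dominated by Lebesgue measure $dw$.* Indeed, the probability that it lies in an open set is at most the sum of the probabilities of the maximal subintervals contained in that set.

**Lemma 5.1:** The probability of stopping is $O(\bar\eta_0^{\,\varepsilon})$, and

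$$\mathbb E\sum_\ell\bar\eta_\ell^{\,1+c}=O(\bar\eta_0^{\,c})\quad\text{for each }c>0.\tag{5.1}$$

Almost every infinite sequence satisfies $\bar\eta_\ell\ge1/(\ell\log^2\ell)$ for large $\ell$, and the corresponding orbit satisfies (2.3).

*Proof:* Call a piece successful if it meets $\{1\le|V|\le2\}$. This set has length $\asymp\bar\eta_\ell$. By (4.1) and the bound on the defect, the conditional probability of success is at least $c_1\bar\eta_\ell$. A success reduces $x$ by a fixed factor.

Every finite sequence of choices is realized by an orbit, to which (3.3) applies. Hence only a bounded number of successes can occur at levels in $(2^{-i-1},2^{-i}]$. The number $N_i$ of stages at these levels is therefore stochastically dominated by a sum of boundedly many geometric variables with parameter $c_12^{-i-1}$. So $\mathbb EN_i=O(2^i)$, and by the Borel-Cantelli lemma $N_i=O(i2^i)$ almost surely. Only levels $O(\bar\eta_0)$ occur. This gives (5.1), and with it the stopping probability.

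If $\eta(v_n)\asymp2^{-i}$, all earlier levels are at least of order $2^{-i}$. Each stage takes $O(i^2)$ iterations, so $n=O(i^32^i)$. Thus $\eta(v_n)=O(\log^3n/n)$.

Conversely, let $M_\ell$ be the largest absolute increment of $1/\eta$ over the piece chosen at stage $\ell$. Since $g(V)=O(1/(1+V^2))$ and $w$ varies by a bounded factor on each piece, (4.2) gives $\mathbb EM_\ell=O(1)$. Hence $\sum_{\ell\ge2} M_\ell/(\ell\log^2\ell)$ converges almost surely. Kronecker's lemma yields $1/\bar\eta_\ell=o(\ell\log^2\ell)$. Since each stage takes at least one iteration, (2.3) follows. ∎

*Proof (Theorem 2.2(i)):* Fix $x,s$ and consider the segment $|y|\le Kx$. Omit $|y|<\eta^{1/2}x$, and cover the rest by the intervals $\{1/2\le2^jt_\sigma\le1\}$. They lie in the wider cone.

By Lemma 3.2(c), after a relative change $O(\eta^{20\varepsilon})$ of its endpoints, each interval is mapped by $T^j$ with bounded distortion onto a curve. This curve has slope $O(1)$, and $\xi$ oscillates by $o(1)$ on it. Lemmas 4.2 and 5.1 show that (2.3) fails on at most a fraction $O(\eta^\varepsilon)$ of the segment. Since (2.3) defines a Borel set, Fubini's theorem proves the assertion with $c=\beta\varepsilon$. ∎

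*Proof (Theorem 2.2(ii)):* For $z>0$ define $Z_t=ze^{S_u}$, where $t=z\int_0^ue^{S_{u'}}du'$. This is a Markov process with semigroup $P_t$ and generator

$$\mathcal Lf(z)=\frac1{\pi z}\int_{\mathbb R}\big[f(ze^{\beta g(V)})-f(z)\big]dV.$$

We use the following result [2, Theorem 1], combined with scaling: if $S$ is nonarithmetic with finite positive mean, then $t/Z_t$ converges in law to $Q$ as $t\to\infty$, for every $z$.

Write $\|f\|_*=\sup(|f|+|zf'|)$, and let $\langle f\rangle_\gamma$ be the mean of $f(1/\eta)$ over a standard curve $\gamma$ with respect to $dw$. If $\|f\|_*\le1$ and $\gamma$ has level $\eta$, then

$$\sum p_i\langle f\rangle_{\gamma_i}=\langle f\rangle_\gamma+2\mathcal Lf(1/\eta)+O(\eta^{1+\varepsilon/2}).\tag{5.2}$$

To see this, pull the measures on the left back to $\gamma$. Their sum has density at most $1$ and mass $1-O(\eta^{1+\varepsilon})$. By (4.2), up to the stated error, the left side minus $\langle f\rangle_\gamma$ equals

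$$\int_\theta^1\big[f(e^{\beta g(V)}/\eta(w))-f(1/\eta(w))\big]dw .$$

The range $w\ge\eta^{1-\varepsilon}$ contributes $O(\eta^{1+\varepsilon})$. In the remaining range $\eta(w)=\eta(1+O(\eta))$ and $w=\frac4\pi\eta|V|(1+O(\eta))$. This proves (5.2).

Now let $f\in C_c^\infty(0,\infty)$. Then also $\mathcal Lf\in C_c^\infty(0,\infty)$, and scaling gives $z\partial_zP_tf=P_t(zf')-tP_t\mathcal Lf$. For an integer $L$ and $0\le t\le2L$, the functions $f_t=P_t[f(\cdot/L)]=(P_{t/L}f)(\cdot/L)$ therefore satisfy

$$\|f_t\|_*=O(1),\qquad\|\mathcal Lf_t\|_*=O(L^{-1}),\qquad\sup|\mathcal L^2f_t|=O(L^{-2}).$$

Apply (5.2) to $f_{2(L-\ell-1)}$ at stage $\ell$. The conditional mean of $\langle f_{2(L-\ell-1)}\rangle_{\Gamma_{\ell+1}}$ differs from $\langle f_{2(L-\ell)}\rangle_{\Gamma_\ell}$ by $O(\bar\eta_\ell^{\,1+\varepsilon/2}+\bar\eta_\ell^{\,\varepsilon}/L+L^{-2})$. Summing and using (5.1), we obtain

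$$\mathbb E\langle f(\cdot/L)\rangle_{\Gamma_L}=\langle f_{2L}\rangle_{\Gamma_0}+O(\bar\eta_0^{\,\varepsilon/2}+1/L).$$

The first term on the right tends to $\mathbb Ef(2/Q)$. So $2L\bar\eta_L$ tends to $Q$ in law as $L\to\infty$ and then $\rho\to0$.

The duration of stage $\ell$ has conditional mean $\sum j2^{-j}+O(\bar\eta_\ell^{\,2\varepsilon})=2+O(\bar\eta_\ell^{\,2\varepsilon})$ and bounded conditional second moment. By the martingale law of large numbers, the first $L$ stages of almost every infinite sequence take $2L+o(L)$ iterations. Using (3.3), we can thus compare iteration $n$ with the stages $\lfloor(1\pm\tau)n/2\rfloor$ for any $\tau>0$. It follows that $n\eta(v_n)$ has the same limit law. Moreover, $\eta=\frac k2\sqrt{b(0)/a(0)}\,x^\beta(1+o(1))$.

Finally, in the proof of (i) the derivative $dy/dw$ is constant up to $1+o(1)$ on each piece from Lemma 4.2. Hence the uniform measure on a segment is, up to mass $o(1)$, a mixture of pullbacks of the distributions just considered. Integration over the segments completes the proof. ∎

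## 6. NONDIFFERENTIABILITY OF THE OPERATOR $T_\infty$

The expansion of curves does not yet imply that their points have different limits, since the displacements along $\Sigma$ might cancel. The next lemma excludes this.

**Lemma 6.1:** Under (2.4) and for small $\rho$, every standard curve contains two points whose limits are at least $cx^2$ apart.

*Proof:* We first refine the last formula in (3.2) to

$$s^+-s=-\delta^2\Big(\frac{\alpha U^2+\chi}{1+U^2}-\omega\frac{\eta U}{\lambda^2}+o(1)\Big).\tag{6.1}$$

The step vector is $d=-\|d\|^2\nabla F/F$, with $\|d\|=\delta(1+o(1))$. By (2.2), $\partial_sF/F=(\alpha U^2+\chi)/(1+U^2)+o(1)$. The off-diagonal metric entries add $O(|y\,\partial_xF|/F)=o(1)$. This accounts for the first term.

The second term is the quadratic Taylor term of $s$ along the step. At $0$ the $xx$- and $yy$-entries of the Euclidean Hessian of $s$ vanish, because the $x$-lines are geodesics of $R$ and the $y$-lines are straight. Its $xy$-entry is $\omega$. The $s$-component of $d$ is $O(\delta^2)$, and the product of its $x$- and $y$-components is $\delta^2(\eta U/\lambda^2+o(1))$. This proves (6.1).

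Fix a number $V\notin\{0,\pm V_*\}$ with the sign of the curve. Since the defect in Proposition 4.3 is $o(\eta)$, there is a deep piece on which $U/\eta=V+o(1)$. We compute the change of $s$ along its orbits, omitting terms $o(x^2)$.

The first step has $\delta^2=x^2/(k^2(1+V^2))$ and changes $s$ by $-\delta^2(\chi-\omega V/(1+V^2))$. By (3.4) it leads to $(y^+)^2=\delta^2V^2/(1+V^2)$. As long as $|U|\ge\eta^{-1/2}$, each subsequent step halves $y$ up to a factor $1+o(1)$. By (6.1) these steps change $s$ by

$$-\alpha(y^+)^2\sum_{i\ge1}4^{-i}=-\alpha(y^+)^2/3.$$

The remaining steps contribute $o(x^2)$ by Lemmas 3.2(c) and 4.2. Meanwhile $x^2$ decreases by $\delta^2(2k-1+2kV^2)/(1+V^2)$. Hence the increments over the whole stage satisfy

$$\Delta s=(E(V)+o(1))\,\Delta(x^2),\qquad E(V)=\frac{\chi-\omega V+(\chi+\alpha/3)V^2}{2k-1+2kV^2}.\tag{6.2}$$

Now repeat this choice indefinitely with the same $V$. Whenever a curve has the wrong sign, insert the piece $I_1$, which changes $s$ and $x^2$ by $o(x^2)$. The nested intervals determine a point of the original curve. Summing (6.2), we see that its limit has the coordinate

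$$s_\infty=s-x^2(E(V)+o(1)).$$

Condition (2.4) says precisely that the rational function $E$ is not constant. So for each sign we can fix two admissible numbers $V_1,V_2$ with $E(V_1)\ne E(V_2)$. The two resulting points lie on the same standard curve. Their values of $s$ and of $x^2$ therefore differ by $o(x^2)$, and their limits differ by at least $cx^2$. ∎

*Proof (Theorem 2.3):* Let $v_0$ be one of the starting values obtained in the proof of Theorem 2.2(i), and let $\Gamma_\ell$ be its sequence of curves. A segment through $v_0$ of length $O((2/3)^\ell)$ is mapped onto $\Gamma_\ell$ by an iterate of $T$. Since $T_\infty\circ T=T_\infty$, Lemmas 6.1 and 5.1 show that for large $\ell$ the map $T_\infty$ oscillates on this segment by at least

$$c\,\bar\eta_\ell^{\,2/\beta}\ge c\,(\ell\log^2\ell)^{-4/(k-2)}.$$

Given $r$, choose $\ell\asymp|\log r|$ so that the segment has length at most $r$. This gives (2.5). As $T_\infty$ is continuous, (2.5) defines a Borel set, and Fubini's theorem applies as before. ∎

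**Remark 6.2:** a. The exceptional set in Theorem 2.2(i) cannot be omitted. If we always choose the piece $I_1$, then $|U|\asymp1$ along the orbit. By (3.2), $x^{-(k-2)}$ then grows by $O(1)$ per step, so $x_n\ge cn^{-1/(k-2)}$. Every standard curve contains such a point. Hence these slow starting values accumulate at each of the fast ones constructed in Section 5.

b. We have not shown that the exceptional sets have measure zero. This would require control of repeated returns to $|V|=V_*$, where the image curves fold. Systems of several equations, and singular points whose Hessian has rank greater than one, are not covered by our results.

## REFERENCES

1. J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790 (2024).
2. J. Bertoin and M. Yor, The entrance laws of self-similar Markov processes and exponential functionals of Lévy processes, *Potential Anal. 17* (2002), 389–400.
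3. W.-J. Beyn, On smoothness and invariance properties of the Gauss-Newton method, *Numer. Funct. Anal. Optim. 14* (1993), 503–514.
4. S. Chen, Y. He, and W. Huang, Retractions by alternating projections, arXiv:2605.17384 (2026).
5. D. Davis and D. Drusvyatskiy, A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity, arXiv:2604.13393 (2026).
6. D. Davis, D. Drusvyatskiy, and L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791 (2024).
7. J. De Simoi and C. Liverani, The martingale approach after Varadhan and Dolgopyat, *Proc. Sympos. Pure Math. 89* (2015), 311–339.
8. K. van den Doel and U. Ascher, The chaotic nature of faster gradient descent methods, *J. Sci. Comput. 51* (2012), 560–581.
9. A. Griewank and M. R. Osborne, Analysis of Newton's method at irregular singularities, *SIAM J. Numer. Anal. 20* (1983), 747–773.
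10. A. D. Jepson and D. W. Decker, Convergence cones near bifurcation, *SIAM J. Numer. Anal. 23* (1986), 959–975.
11. Z. Kalousek, Steepest descent method with random step lengths, *Found. Comput. Math. 17* (2017), 359–422.
12. A. Kelley, The stable, center-stable, center, center-unstable, unstable manifolds, *J. Differential Equations 3* (1967), 546–570.
13. B. T. Polyak, Minimization of unsmooth functionals, *USSR Comput. Math. Math. Phys. 9* (1969), 14–29.
14. V. Roulet and A. d'Aspremont, Sharpness, restart, and acceleration, *SIAM J. Optim. 30* (2020), 262–289.
15. Z. Zeng, A Newton's iteration converges quadratically to nonisolated solutions too, *Math. Comp. 92* (2023), 2795–2824.
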